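\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{myprop}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\mb}{\mathbf}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\M}{\mathrm M}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}
\title{Distributed Dual Averaging over Growing Networks: Tight Convergence Time and Optimal Edge Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far distributed dual averaging (DDA) can be accelerated when one edge may be added to an $n$-node network at each iteration. Liu, Chen and Hero bounded the error of DDA under a given edge schedule and chose the schedule heuristically. For every connected initial graph, we characterize the smallest convergence time of DDA over all edge schedules and step sizes through a semidefinite program. We also construct, in polynomial time, one schedule that attains this time at all accuracies. The bounds match up to an absolute constant for the root-mean-square error in Euclidean geometry, and up to $O(\log n)$ for the worst agent in an arbitrary norm. Two results lead to this. The first is a pair of upper and lower bounds for DDA in terms of the connectivity accumulated over time. The second is a method that uses $O(k)$ edges to reach a constant fraction of the best algebraic connectivity attainable with $k$ edges. Starting from any bounded-degree graph, the error after $T$ iterations is of order at most $T^{-1/2}+nT^{-3/2}$, with an extra factor $\sqrt{\log n}$ for the worst agent in a general norm.
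\end{abstract}

\section{Introduction}
In sensing, control and learning, a group of agents often has to minimize the average of private convex losses while talking only to neighbors. Distributed dual averaging (DDA) \cite{daw} is a standard method for this task. It accepts nonsmooth losses, unbounded constraint sets and non-Euclidean norms, but it is slow on poorly connected networks.

Liu, Chen and Hero \cite{lch} proposed to speed up DDA by adding one edge per iteration. Their main theorem bounds the error in terms of the initial spectral gap and a mixing time that depends on the edge schedule. Three questions remain: a) What is the true convergence time of DDA on a given growing network? b) How small can this time be made from a given initial graph? c) Can a schedule attaining it be found efficiently? This paper answers all three, up to a constant factor in one setting and a logarithmic factor in the other.

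\subsection{Prior and related work}
Dual averaging, including the weighted form used below, is due to Nesterov \cite{nes}. On a fixed network with spectral gap $\gamma$, Duchi, Agarwal and Wainwright \cite{daw} proved the rate $O(\log(T\sqrt n)/\sqrt{\gamma T})$. Using losses built from an eigenvector, they also showed that DDA needs $\Omega(1/\gamma)$ iterations for constant accuracy. The extension to growing networks in \cite{lch} is the work closest to ours and is recalled in Section~\ref{sec:prob}.

In Euclidean geometry, primal-dual methods depend more mildly on a given network \cite{lan,sca,kov}. With network condition number $\chi$, accuracy $\epsilon$ is reached in time $O(\epsilon^{-2}+\sqrt\chi/\epsilon)$ on fixed networks \cite{sca} and $O(\epsilon^{-2}+\chi/\epsilon)$ on time-varying ones \cite{kov}. Both bounds are optimal for the worst network with that $\chi$. Slowly changing networks are treated in \cite{met}. In these works the network is not designed.

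Adding $k$ edges to maximize algebraic connectivity is NP-hard \cite{mosk}. Ghosh and Boyd \cite{gb} gave the convex relaxation and the greedy rule on which \cite{lch} builds, without an approximation guarantee. Kolla, Makarychev, Saberi and Teng \cite{kmst} used the barrier method of \cite{bss} to select $O(k)$ weighted edges from an arbitrary candidate set; see also \cite{mps}. Their guarantee is quadratic in the optimal connectivity, so the ratio deteriorates on poorly connected networks. We know of no earlier constant-factor guarantee with $O(k)$ edges, even when all node pairs are candidates, as they are in \cite{lch} and here.

\subsection{Motivation and contributions}
With the step sizes of \cite{lch}, the worst-case error of DDA stays of order at least $\min\{1,(\gamma_0T)^{-1/2}\}$ whatever edges are added, where $\gamma_0$ is the initial gap (Remark~\ref{rem:step}). A large acceleration therefore needs both a different tuning and a provably good schedule.

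Our contributions are threefold. First, we give a semidefinite program (SDP) that measures the number of edges needed to reach a given connectivity, and we round its solutions to one schedule that is near-optimal at all times (Theorem~\ref{th:design}). Second, we bound the error of DDA by the accumulated spectral gap (Theorem~\ref{th:up}) and prove a lower bound for every network sequence and every tuning (Theorem~\ref{th:low}). Third, we combine these into the optimal convergence time for every initial graph (Theorem~\ref{th:main}). On a cycle this time is of order $\epsilon^{-2}+(n/\epsilon)^{2/3}$. In comparison, the tuning of \cite{lch} needs $\Omega(n^2/\epsilon^2)$ iterations, and the bound of \cite{sca} on the fixed cycle is $O(\epsilon^{-2}+n/\epsilon)$.

\subsection{Outline}
Section~\ref{sec:pre} fixes notation and Section~\ref{sec:prob} states the problem. Section~\ref{sec:design} constructs the schedule. Section~\ref{sec:conv} contains the convergence results and Section~\ref{sec:ex} evaluates them on examples. Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

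\section{Preliminaries: Graphs, Problem Classes and Weighted Dual Averaging}\label{sec:pre}
\subsection{Graph representation}
All graphs are simple and undirected, with node set $[n]=\{1,\ldots,n\}$, $n\ge2$. A graph $\cG$ has Laplacian $\mb L(\cG)$, and eigenvalues are listed in decreasing order. The algebraic connectivity is $\lambda(\cG)=\lambda_{n-1}(\mb L(\cG))\le n$. With $\bPi=\mb I-\mb 1\mb 1^T/n$, the condition $\lambda(\cG)\ge\mu$ reads $\mb L(\cG)\succeq\mu\bPi$.

The network at time $t\ge0$ is $\cG_t$, with Laplacian $\mb L_t$. The initial graph $\cG_0$ is connected, so $\lambda(\cG_0)\ge1/n^2$, and its maximum degree is $\Delta$. If $\delta_{\max}$ is the largest degree in the whole sequence, we set, as in \cite{lch},
\begin{equation}
\mb P_t=\mb I-\frac{\mb L_t}{2(1+\delta_{\max})},\qquad
\gamma_t=\frac{\lambda(\cG_t)}{2(1+\delta_{\max})}.
\end{equation}
The matrix $\mb P_t$ is symmetric, doubly stochastic and positive semidefinite. Its diagonal entries are at least $1/2$ and its second eigenvalue is $1-\gamma_t$. Since $\lambda(\cG_t)\le\tr\mb L_t/(n-1)\le1+\delta_{\max}$, we have $\gamma_t\le1/2$. The letters $C,C_0,C_1$ and the constants in $O,\Omega,\Theta$ are absolute.

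\subsection{Distributed optimization}
The agents minimize $f=\frac1n\sum_if_i$ over a closed convex set $\mathcal X\subseteq\mathbb R^p$ containing $\mb 0$. Each $f_i$ is convex and $L_i$-Lipschitz in a norm $\|\cdot\|$, and the subgradients used have dual norm at most $L_i$. The proximal function $\psi\ge0$ is $1$-strongly convex in this norm, $\psi(\mb 0)=0$, and $\psi(\mb x^*)\le R^2$ for a minimizer $\mb x^*$.

We treat two settings together. Each comes with a way $\M$ of aggregating a vector $\mb v\in\mathbb R^n$ over the agents, and with a number $\ell$.
\begin{itemize}
\item[(G)] The norm is arbitrary, $\M(\mb v)=\max_i|v_i|$, and $\ell=2+\log n$.
\item[(E)] The norm is Euclidean, $\M(\mb v)=(\frac1n\sum_iv_i^2)^{1/2}$, and $\ell=1$.
\end{itemize}
In both we assume $\M(L_1,\ldots,L_n)\le L$. Setting (G) is that of \cite{daw,lch}, and the Lipschitz condition in (E) is the local regularity of \cite{sca}. Either $\M$ is a monotone norm with $\M(\mb 1)=1$ that dominates the mean of the $|v_i|$.

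\subsection{Weighted distributed dual averaging}
A \emph{tuning} consists of weights $w_t\ge0$ and non-increasing step sizes $\alpha_t>0$. It may depend on $R$, $L$, the horizon and the network sequence, but not on the losses. Starting from $\mb z_i(0)=\mb x_i(0)=\mb 0$, agent $i$ takes $\mb g_i(t)\in\partial f_i(\mb x_i(t))$ and computes
\begin{align}
\mb z_i(t+1)&=\textstyle\sum_j[\mb P_t]_{ij}\mb z_j(t)+w_t\mb g_i(t),\\
\mb x_i(t+1)&=\argmin_{\mb x\in\mathcal X}\{\mb z_i(t+1)^T\mb x+\psi(\mb x)/\alpha_t\}.
\end{align}
With $W_T=\sum_{t<T}w_t>0$, its output is $\hat{\mb x}_i(T)=W_T^{-1}\sum_{t<T}w_t\mb x_i(t+1)$. The choice $w_t\equiv1$ gives the algorithm and output of \cite{lch}. We write $\Err(T)$ for the supremum of
\[
\M\big((f(\hat{\mb x}_i(T))-f(\mb x^*))_{i\in[n]}\big)
\]
over all problems in the setting under consideration.

\section{Problem Formulation}\label{sec:prob}
\subsection{Growing networks and the known rate}
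A \emph{schedule} is a sequence $\{\cG_t\}$ in which $\cG_t$ arises from $\cG_{t-1}$ by adding at most one edge. Theorem~2 of \cite{lch} takes $w_t\equiv1$ and $\alpha_t\propto R\sqrt{\gamma_0}/(L\sqrt t)$. It involves an integer $\delta^*$, computed from the schedule, that satisfies
\begin{equation}\label{eq:delta}
\textstyle\prod_{t<\delta^*}(1-\gamma_t)\le 1/(T\sqrt n).
\end{equation}
Its proof gives, in setting (G),
\begin{equation}\label{eq:old}
\Err(T)=O\Big(\frac{RL}{\sqrt T}\Big(\frac1{\sqrt{\gamma_0}}+\sqrt{\gamma_0}\,\delta^*\Big)\Big).
\end{equation}
The statement in \cite{lch} displays only the second term. That term absorbs the first when $\delta^*=\Omega(1/\gamma_0)$. Since the first term is attained (Remark~\ref{rem:step}), we compare with \eqref{eq:old}.

\subsection{Edge selection and scheduling}
Let $\lambda^*(k)$ be the largest algebraic connectivity obtainable by adding at most $k$ edges to $\cG_0$. Edge selection asks for edges that approach $\lambda^*(k)$. The quantity we ultimately want is
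\[
T^*(\epsilon)=\min\{T:\ \Err(T)\le\epsilon RL\},
\]
where the minimum is also over all schedules starting at $\cG_0$ and all tunings.

\section{Optimization Methods for Network Growth}\label{sec:design}
In this section we introduce a relaxation of edge selection, round it to a list of nodes, and turn the list into edges.

\subsection{A semidefinite program with node prices}
The relaxation in \cite{gb,lch} allows fractional edges. Spreading a budget $k$ evenly over all missing edges gives connectivity $\Omega(k/n)$, whereas $\lambda^*(k)=O(k^2/n^2)$ on a cycle (Section~\ref{sec:ex}). The relaxation ignores that a real edge is attached at a single node, which may be hard to reach. We account for this through
\[
r_i(\mu)=[(\mb L_0+\mu\mb I)^{-1}]_{ii},\qquad\mu>0,
\]
the effective resistance from $i$ to ground when every node is grounded with conductance $\mu$. Let $\nu(\mu)$ be the value of
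\begin{equation}\label{eq:sdp}
\begin{array}{ll}
\text{minimize}&\sum_iy_i\,(1+r_i(\mu))\\[2pt]
\text{subject to}&\mb L_0+\Diag(\mb y)\succeq\mu\bPi,\quad\mb y\ge\mb 0.
\end{array}
\end{equation}
The function $\nu$ is non-decreasing. Indeed, if $\mb y$ is feasible at level $\mu$ and $0<\theta\le1$, then $\theta\mb y$ is feasible at level $\theta\mu$, and $\theta r_i(\theta\mu)\le r_i(\mu)$.

The key fact is that conductance beyond order $1/r_i$ at node $i$ is wasted.

\begin{lemma}\label{lem:cap}
If $\mb d\ge\mb 0$ and $\mb L_0+2\Diag(\mb d)\succeq4\mu\bPi$, then $y_i=\min\{d_i,2/r_i(\mu)\}$ is feasible for \eqref{eq:sdp}.
\end{lemma}
\pf See Appendix~\ref{app:cap}.\eop

\begin{myprop}\label{prop:nec}
If $\lambda^*(k)\ge4\mu$, then $\nu(\mu)\le6k$.
\end{myprop}
\pf Let $\mb d$ be the degree vector of an optimal set of added edges. Their Laplacian is at most $2\Diag(\mb d)$, so Lemma~\ref{lem:cap} applies. The resulting $\mb y$ costs at most $\sum_id_i+2|\{i:d_i>0\}|\le6k$.\eop

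\subsection{Greedy rounding}
Algorithm~\ref{alg} converts a feasible point into integer multiplicities. It is a one-sided version of the barrier method of Batson, Spielman and Srivastava \cite{bss}. The objective of \eqref{eq:sdp} is the quantity that controls its number of steps.

\begin{algorithm}
\caption{Rounding a feasible point of \eqref{eq:sdp}}\label{alg}
\begin{algorithmic}[1]
\State Input: a feasible $\mb y$ of cost $\kappa$, and an integer $h$
\State $\mb d\gets\mb 0$; if $\mb y=\mb 0$, return $\mb d$
\State $\mb Y\gets\Diag(\mb y)$, $m\gets\lceil2+2\kappa\rceil$, $\mb A\gets3\mb L_0+3\mb Y-\mu\bPi$
\For{$3m$ steps}
\State $\mb A\gets\mb A-\mb Y/m$ and $\mb H\gets\mb A^{-1}$
\State choose $i$ maximizing $[\mb H\mb Y\mb H]_{ii}/(1+[\mb H]_{ii})$
\State $\mb A\gets\mb A+\mb e_i\mb e_i^T$ and $d_i\gets d_i+1$
\EndFor
\State return $(\min\{d_i,h\})_{i\in[n]}$
\end{algorithmic}
\end{algorithm}

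\begin{lemma}\label{lem:round}
If $h\ge(\Delta+\mu)/4$, Algorithm~\ref{alg} returns $\mb d\in\{0,\ldots,h\}^n$ with $\mb 1^T\mb d\le6\kappa+9$ and $\mb L_0+\Diag(\mb d)\succeq\frac\mu{96}\bPi$.
\end{lemma}
\pf See Appendix~\ref{app:round}.\eop

\subsection{From nodes to an edge schedule}
Joining the selected nodes to one hub would inflate $\delta_{\max}$ and slow DDA down. We join them to a growing expander instead.

\begin{lemma}\label{lem:overlay}
Let $i_1,\ldots,i_N$ be a list of nodes in which none occurs more than $h\le(n+1)/2$ times. One can construct in polynomial time graphs $\cF_1\subseteq\cdots\subseteq\cF_N$ of degree at most $C_1h$ such that $\cF_m$ has at most $C_1m$ edges and, for all $\mb x\in\mathbb R^n$,
\begin{equation}\label{eq:overlay}
\min_{c\in\mathbb R}\sum_{s\le m}(x_{i_s}-c)^2\le C_1\,\mb x^T\mb L(\cF_m)\mb x .
\end{equation}
\end{lemma}
\pf See Appendix~\ref{app:overlay}.\eop

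\begin{theorem}\label{th:design}
There is $C_0\ge1$ with the following property. Given $\cG_0$ and $\bar\mu\in[n]$, a deterministic polynomial-time algorithm finds a schedule with $\delta_{\max}\le C_0(\Delta+\bar\mu)$ such that, for every $\mu\in(0,\bar\mu]$,
\[
t\ge C_0(1+\nu(\mu))\quad\Longrightarrow\quad\lambda(\cG_t)\ge\mu/C_0 .
\]
\end{theorem}
\pf See Appendix~\ref{app:design}.\eop

\begin{corollary}\label{cor:sel}
For $\bar\mu=n$, this schedule satisfies $\lambda(\cG_t)\ge\lambda^*(k)/(4C_0)$ for all $k\ge1$ and $t\ge7C_0k$.
\end{corollary}
\pf Take $\mu=\lambda^*(k)/4$ and use Proposition~\ref{prop:nec}.\eop

\section{Convergence Analysis of DDA over Growing Networks}\label{sec:conv}
We first treat a given network sequence and then optimize over schedules. Define two measures of accumulated connectivity,
\[
\Gamma_T=\sum_{t<T}\gamma_t,\qquad
\Lambda_T=\lambda_{n-1}\Big(\sum_{t<T}(\mb I-\mb P_t)\Big).
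\]
If each subgradient is weighted by the current gap, disagreement is created no faster than the network removes it. This suggests the horizon-free tuning
\begin{equation}\label{eq:tune}
w_t=\gamma_t,\qquad\alpha_t=\frac{R}{3L\sqrt{\ell\,\Gamma_{t+1}}}.
\end{equation}
The next two theorems hold in both settings and for any sequence of graphs with $\cG_0$ connected. Edges may disappear, and later graphs may be disconnected.

\begin{theorem}\label{th:up}
With the tuning \eqref{eq:tune}, for all $T\ge1$,
\[
\Err(T)\le6RL\sqrt{\ell/\Gamma_T}.
\]
\end{theorem}
\pf See Appendix~\ref{app:up}.\eop

\begin{theorem}\label{th:low}
For every tuning and every $T\ge1$,
\[
\Err(T)\ge\frac{RL}{400\sqrt{1+\Lambda_T}}.
\]
This holds already for $\mathcal X=\mathbb R$ and $\psi(x)=x^2/2$.
\end{theorem}
\pf See Appendix~\ref{app:low}.\eop

For a schedule we have $\mb L_t\preceq\mb L_T$ when $t\le T$, so $\Lambda_T\le T\gamma_T$. If $\epsilon\le1/600$, then $(400\epsilon)^{-2}\ge2$, and Theorem~\ref{th:low} gives
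\begin{equation}\label{eq:need}
\Err(T)\le\epsilon RL\ \Longrightarrow\ T\gamma_T\ge\tfrac12(400\epsilon)^{-2}.
\end{equation}

\begin{corollary}\label{cor:fixed}
Fix a schedule and $\epsilon\le1/600$. If some tuning achieves error $\epsilon RL$ at time $T$, then \eqref{eq:tune} achieves it at all times from $C\ell T$ on.
\end{corollary}
\pf Combine \eqref{eq:need}, the bound $\Gamma_{(k+1)T}\ge kT\gamma_T$, and Theorem~\ref{th:up}.\eop

\begin{corollary}\label{cor:old}
For a schedule satisfying \eqref{eq:delta} with $\delta^*\le T$, the tuning \eqref{eq:tune} gives
\[
\Err(T)\le6RL\sqrt{\frac{2\ell\,\delta^*}{T\log(T\sqrt n)}}=O\Big(RL\sqrt{\frac{\delta^*}T}\Big).
\]
\end{corollary}
\pf Since $1-\gamma\ge e^{-2\gamma}$ on $[0,1/2]$, \eqref{eq:delta} yields $\Gamma_{\delta^*}\ge\frac12\log(T\sqrt n)$. The gaps do not decrease, so $\Gamma_T/T\ge\Gamma_{\delta^*}/\delta^*$.\eop

The inner bracket in \eqref{eq:old} is at least $2\sqrt{\delta^*}$. Hence Theorem~\ref{th:up} is at least as strong as \eqref{eq:old} whenever the latter improves on the error $O(RL)$ of the starting point.

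\begin{remark}\label{rem:step}
For the tuning of \cite{lch}, the quantity $U$ in Appendix~\ref{app:low} is $\Theta(R\sqrt{\gamma_0T}/L)$. By \eqref{eq:A}, that tuning has $\Err(T)=\Omega(RL\min\{1,(\gamma_0T)^{-1/2}\})$ under every schedule.
\end{remark}

We now state the main result. Define
\begin{equation}\label{eq:tau}
\tau(\epsilon)=\inf_{0<\mu\le\Delta}\Big\{\nu(\mu)+\frac{\Delta}{\mu\epsilon^2}\Big\}.
\end{equation}
The first term is the time needed to build connectivity $\mu$, and the second is the time needed to optimize once it is built.

\begin{theorem}\label{th:main}
Let $\cG_0$ be any connected graph. Run DDA with the tuning \eqref{eq:tune} on the schedule of Theorem~\ref{th:design} with $\bar\mu=\Delta$. Then, for every $\mu\in(0,\Delta]$ and $T\ge2C_0(1+\nu(\mu))$,
\begin{equation}\label{eq:main}
\Err(T)=O\Big(RL\sqrt{\frac{\ell\Delta}{\mu T}}\Big).
\end{equation}
For every $\epsilon\le1/600$, this run has $\Err(T)\le\epsilon RL$ at all $T\ge C\ell\,\tau(\epsilon)$. No schedule and tuning reach this error before time $\tau(\epsilon)/C$. In particular, $T^*(\epsilon)=\Theta(\tau(\epsilon))$ in setting (E).
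\end{theorem}
\pf Since $\delta_{\max}\le2C_0\Delta$, Theorem~\ref{th:design} gives $\gamma_t=\Omega(\mu/\Delta)$ for $t\ge T/2$. Hence $\Gamma_T=\Omega(\mu T/\Delta)$, and \eqref{eq:main} follows from Theorem~\ref{th:up}. A near-minimizer of \eqref{eq:tau} gives the time bound, because $\tau(\epsilon)\ge1$.

Conversely, suppose some schedule and tuning achieve $\Err(T)\le\epsilon RL$, and put $\mu=\frac14\min\{\lambda(\cG_T),\Delta\}$. At most $T$ edges have been added, so $\nu(\mu)\le6T$ by Proposition~\ref{prop:nec}. From $\gamma_T\le1/2$ and $\delta_{\max}\ge\Delta$ we get $\gamma_T\le2\mu/\Delta$. By \eqref{eq:need}, $\Delta/(\mu\epsilon^2)=O(T)$. Thus $\tau(\epsilon)=O(T)$.\eop

The feasible point $\mb y=\mu\mb 1$ leads to a rate in which the initial gap does not appear.

\begin{corollary}\label{cor:exp}
For every connected $\cG_0$ we have $\nu(\mu)\le1+n\mu+2n\sqrt\mu$. The run in Theorem~\ref{th:main} satisfies, for all $T\ge1$,
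\[
\Err(T)=O\Big(RL\sqrt\ell\,\Big(\frac1{\sqrt T}+\frac{\sqrt{n\Delta}}T+\frac{n\sqrt\Delta}{T^{3/2}}\Big)\Big).
\]
\end{corollary}
\pf See Appendix~\ref{app:exp}.\eop

\begin{remark}\label{rem:mspd}
Our lower bounds concern DDA. On the same network, and for a Euclidean domain of radius $R$, the method of \cite[Theorem~5]{sca} is faster. Started at time $s$ with gossip matrix $\mb L_s$, its averaged iterate has error $\epsilon RL$ by time
\[
O\big(s+\sqrt{\chi_s}/\epsilon+\epsilon^{-2}\big),\qquad\chi_s=\lambda_1(\mb L_s)/\lambda(\cG_s).
\]
Our schedule also minimizes this guarantee up to a constant. By Theorem~\ref{th:design}, it brings it down to order
\[
\epsilon^{-2}+\inf_{0<\mu\le\Delta}\{\nu(\mu)+\sqrt{\Delta/\mu}\,/\epsilon\}.
\]
For any other schedule, $\mu=\frac14\min\{\lambda(\cG_s),\Delta\}$ satisfies $s\ge\nu(\mu)/6$ and $\chi_s\ge\Delta/(4\mu)$.
\end{remark}

\section{Examples}\label{sec:ex}
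On a cycle, the $j$th smallest Laplacian eigenvalue is at most $(\pi j/n)^2$. Adding $k$ edges is a perturbation of rank at most $k$, so interlacing gives $\lambda^*(k)\le\pi^2(k+2)^2/n^2$ for $k\le n-2$. Every schedule therefore has $\Lambda_T=O(\min\{T,T^3/n^2\})$, and
\[
\Err(T)=\Omega\big(RL\min\{1,\ T^{-1/2}+nT^{-3/2}\}\big).
\]
For bounded $\Delta$, the middle term of Corollary~\ref{cor:exp} is dominated by the other two. So that corollary is sharp on the cycle for $T\ge n^{2/3}$, up to the factor $\sqrt\ell$.

If $\cG_0$ is vertex-transitive, averaging over automorphisms shows that a constant $\mb y$ solves \eqref{eq:sdp}. Hence
\[
\nu(\mu)=(\mu-\lambda(\cG_0))_+\Big(n+\sum_{j=1}^n\frac1{\mu+\lambda_j(\mb L_0)}\Big).
\]
On a torus of side $m$, the eigenvalues are $\Theta(\|\mb k\|_2^2/m^2)$, where $\mb k$ runs over the integer vectors with entries in $(-m/2,m/2]$. For $\lambda(\cG_0)\le\mu\le\Delta$, the last bracket is then of order $n/\sqrt\mu$, $n\log(2+1/\mu)$ and $n$ in dimensions one, two and three. Minimizing \eqref{eq:tau} gives Table~\ref{tab}.

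\begin{table}[h]
\centering
\caption{Order of the convergence time on tori. The middle column is the lower bound from Remark~\ref{rem:step}.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ccc}
\hline
Dimension&Tuning of \cite{lch}&$\tau(\epsilon)$\\\hline
1&$n^2/\epsilon^2$&$\epsilon^{-2}+(n/\epsilon)^{2/3}$\\
2&$n/\epsilon^2$&$\epsilon^{-2}+\epsilon^{-1}\sqrt{n\log(2+n\epsilon^2)}$\\
3&$n^{2/3}/\epsilon^2$&$\epsilon^{-2}+\epsilon^{-1}\sqrt n$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:end}
For every connected initial graph, we identified the best convergence time of DDA under sequential edge addition and attained it with a schedule computable in polynomial time. The result is tight up to a constant in setting (E). In setting (G) a factor $O(\log n)$ separates our bounds, and we have not closed this gap. The constants were not optimized. Every missing edge was treated as available at unit cost, and it remains open whether Corollary~\ref{cor:sel} extends to restricted candidate sets or general edge costs.

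\appendices
\section{Proof of Lemma~\ref{lem:cap}}\label{app:cap}
We adapt the classical proof that capacity is subadditive \cite{maz}. Write $r_i=r_i(\mu)$, $\mb B=\mb L_0+\mu\mb I$ and $J=\{i:d_i>2/r_i\}$. The vector $\mb q^{i}=\mb B^{-1}\mb e_i/r_i$ has $q^i_i=1$ and $(\mb q^i)^T\mb B\mb q^i=1/r_i$.

Fix $\mb x\in\mathbb R^n$ and set $u_a=\max_{i\in J}|x_iq^i_a|$, with $\mb u=\mb 0$ if $J$ is empty. For all nodes $a,b$,
\[
u_a^2\le\sum_{i\in J}x_i^2(q^i_a)^2,\quad
(u_a-u_b)^2\le\sum_{i\in J}x_i^2(q^i_a-q^i_b)^2 .
\]
Therefore $\mb u^T\mb B\mb u\le\sum_{i\in J}x_i^2/r_i$.

Let $\tilde x_a=\operatorname{sign}(x_a)(|x_a|-u_a)_+$. This vector vanishes on $J$ and satisfies $|\tilde x_a|\le|x_a|$, $|\tilde x_a-x_a|\le u_a$ and $|\tilde x_a-\tilde x_b|\le|x_a-x_b|+|u_a-u_b|$. Applying the hypothesis to $\tilde{\mb x}$,
\begin{align*}
\mu\|\bPi\mb x\|_2^2&\le2\mu\|\bPi\tilde{\mb x}\|_2^2+2\mu\|\mb u\|_2^2\\
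&\le\tfrac12\tilde{\mb x}^T\mb L_0\tilde{\mb x}+\textstyle\sum_{i\notin J}d_ix_i^2+2\mu\|\mb u\|_2^2\\
&\le\mb x^T\mb L_0\mb x+\textstyle\sum_{i\notin J}d_ix_i^2+2\mb u^T\mb B\mb u\\
&\le\mb x^T\mb L_0\mb x+\textstyle\sum_iy_ix_i^2 .
\end{align*}
This is the required inequality.\eop

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
The case $\mb y=\mb 0$ is immediate. Otherwise let $\varphi=1+\sum_iy_ir_i(\mu)$, so that $\tr\mb Y+2\varphi\le m$. We show that the following holds initially and after every step:
\begin{equation}\label{eq:inv}
\mb A\succ0,\qquad\tr(\mb Y\mb A^{-1})\le\varphi .
\end{equation}

By feasibility, initially $\mb A\succeq\mb B:=\mb L_0+\mb Y+\mu\bPi$, and $\mb B\succ0$ because $\mb y\ne\mb 0$. Let $\mb B'=\mb L_0+\mb Y+\mu\mb I$, a positive rank-one update of $\mb B$. The matrix $\mb Y^{1/2}(\mb B^{-1}-\mb B'^{-1})\mb Y^{1/2}$ has rank at most one and lies between $0$ and $\mb Y^{1/2}\mb B^{-1}\mb Y^{1/2}\preceq\mb I$. Hence $\tr(\mb Y\mb A^{-1})\le1+\tr(\mb Y\mb B'^{-1})\le\varphi$.

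Suppose \eqref{eq:inv} holds before a step. Then $\mb Y\preceq\varphi\mb A$, so $\mb A-\mb Y/m\succeq\mb A/2\succ0$. The inverse $\mb H$ of this matrix satisfies $\mb A^{-1}\preceq\mb H\preceq2\mb A^{-1}$. Subtracting $\mb Y/m$ raises the trace in \eqref{eq:inv} by
\[
\tfrac1m\tr(\mb Y\mb H\mb Y\mb A^{-1})\le\tfrac1m\tr(\mb Y\mb H\mb Y\mb H).
\]
By the Sherman--Morrison formula, adding $\mb e_i\mb e_i^T$ then lowers it by $[\mb H\mb Y\mb H]_{ii}/(1+[\mb H]_{ii})$. Summing numerators and denominators with weights $y_i$ shows that the largest of these ratios is at least
\[
\frac{\tr(\mb Y\mb H\mb Y\mb H)}{\tr\mb Y+\tr(\mb Y\mb H)}\ge\tfrac1m\tr(\mb Y\mb H\mb Y\mb H).
\]
Thus \eqref{eq:inv} is preserved.

After $3m\le6\kappa+9$ steps, $\mb A=3\mb L_0+\Diag(\mb d)-\mu\bPi\succ0$. Hence $\mb L_0+2\Diag(\mb d)\succeq\frac\mu3\bPi$, and Lemma~\ref{lem:cap} applies at level $\mu/12$. Any $\mb X\succ0$ has $[\mb X]_{ii}[\mb X^{-1}]_{ii}\ge1$, so $2/r_i(\mu/12)\le2(\Delta+\mu)\le8h$. The vector supplied by Lemma~\ref{lem:cap} is therefore at most $8$ times the output. Dividing by $8$ proves the claim.\eop

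\section{Proof of Lemma~\ref{lem:overlay}}\label{app:overlay}
We use the following fact. There are constants $d_0$ and $c_0\in(0,1]$ such that, on any number of nodes, one can construct in deterministic polynomial time a simple graph with degrees at most $d_0$ and Laplacian at least $c_0\bPi$. This follows from \cite{alon}, with complete graphs for the finitely many small sizes. We call such a graph an expander.

\emph{Relays.} We assign to each list position $s$ a node $\pi(s)$. For $s\le n$, let $\pi(s)=s$. For $s>n$, more than $n/2$ nodes have not been assigned to an earlier occurrence of $i_s$. Among them, let $\pi(s)$ be one that has been used least often so far. Then the ordered pairs $(i_s,\pi(s))$ are distinct, and each node is used at most $1+2m/n$ times among the first $m$ positions.

\emph{Small stages.} For $j\ge1$ with $2^j-1\le n$, let $\mathcal H_j$ be the binary tree on $[2^j-1]$ with edges $\{s,\lfloor s/2\rfloor\}$, together with an expander on its leaves. Let $c$ be the mean of $\mb x$ on the leaves and $\xi_s=x_s-c$. For a node $s$ and a child $s'$ we have $\xi_s^2\le\frac32\xi_{s'}^2+3(x_s-x_{s'})^2$. Average over the two children, sum over the inner nodes, and rearrange:
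\[
\sum_{s<2^j}\xi_s^2\le4\sum_{\text{leaves}}\xi_s^2+6\sum_{\text{tree edges}}(x_s-x_{s'})^2.
\]
The right side is $O(\mb x^T\mb L(\mathcal H_j)\mb x)$. The union of all small stages has degree at most $d_0+3$, because the trees are nested and their leaf sets are disjoint.

\emph{Large stages.} For $n+1<2^j\le2N$, let $g=\min\{n,\lceil2^j/n\rceil\}$. Since $2^j\le2nh\le2n^2$, we have $2^{j-1}/n\le g\le2^{j+1}/n$. Split $[n]$ into groups with sizes in $[g,2g]$ and place an expander on the set of groups. Let $\mathcal H_j$ join two nodes when their groups are equal or adjacent. Let $\bar x_a$ be the mean of $\mb x$ on group $a$, and let $c$ be the mean of the $\bar x_a$. Then
\begin{align*}
\mb x^T\mb L(\mathcal H_j)\mb x&\ge g\sum_a\sum_{i\in a}(x_i-\bar x_a)^2+c_0g^2\sum_a(\bar x_a-c)^2\\
&\ge\tfrac12c_0\,g\sum_{i\in[n]}(x_i-c)^2 .
\end{align*}
The degrees in $\mathcal H_j$ are $O(2^j/n)$, and these bounds sum to $O(N/n)=O(h)$ over the large stages.

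\emph{The graphs $\cF_m$.} For $2^{j-1}\le m<2^j$, let $\cF_m$ be the union of $\mathcal H_1,\ldots,\mathcal H_j$ and the edges $\{i_s,\pi(s)\}$ with $s\le m$ and $i_s\ne\pi(s)$. Stage $j$ has $O(2^j)$ edges, so $\cF_m$ has $O(m)$ edges. Its degrees are $O(h)$.

If stage $j$ is small, the first $m$ relays are distinct nodes of its tree. If it is large, each node serves as a relay at most $1+2m/n\le6g$ times. In both cases
\[
\textstyle\sum_{s\le m}(x_{\pi(s)}-c)^2=O(\mb x^T\mb L(\cF_m)\mb x).
\]
Each edge corresponds to at most two ordered pairs, so $\sum_{s\le m}(x_{i_s}-x_{\pi(s)})^2\le2\mb x^T\mb L(\cF_m)\mb x$. These two estimates give \eqref{eq:overlay}.\eop

\section{Proof of Theorem~\ref{th:design}}\label{app:design}
Let $h=\lceil(\Delta+\bar\mu)/4\rceil\le(n+1)/2$. Put $\mu_j=2^{-j}\bar\mu$ for $j=0,1,\ldots$, stopping at the first $\mu_j\le\lambda(\cG_0)$. There are $O(\log n)$ levels. At each level, \eqref{eq:sdp} has the interior point $2\mu_j\mb 1$ and value at most $n^2+n$. So a feasible point of cost at most $\nu(\mu_j)+1$ can be found in polynomial time. Lemma~\ref{lem:round} turns it into a vector $\mb d^{j}$ with entries at most $h$ and $\mb 1^T\mb d^j\le6\nu(\mu_j)+15$.

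We build a list of nodes in rounds $l=0,1,\ldots$. In round $l$, take the smallest $j$ with $\mb 1^T\mb d^j\le2^l$, if there is one. Append as few entries as possible so that each node $i$ occurs at least $d^j_i$ times. Stop once $j=0$ has been taken. No node occurs more than $h$ times, and the length after round $l$ is less than $2^{l+1}$.

Apply Lemma~\ref{lem:overlay} to the list, with $\cF_0$ empty. The schedule adds the edges of $\cF_1,\cF_2,\ldots$ in order of first appearance, skipping those already present. The degree bound follows, and $\cG_t\supseteq\cF_m$ for $t\ge C_1m$.

If $\mu\le\lambda(\cG_0)$ there is nothing more to prove. Otherwise some level satisfies $\mu/2<\mu_j\le\mu$, and $\mb 1^T\mb d^j\le6\nu(\mu)+15$ by monotonicity of $\nu$. So in some initial segment of the list, of length $m\le24\nu(\mu)+60$, the multiplicities dominate $\mb d^{j'}$ for some $j'\le j$. Apply the inequality of Lemma~\ref{lem:round} to $\mb x-c\mb 1$, with $c$ the minimizer in \eqref{eq:overlay}. For $t\ge C_1m$,
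\begin{align*}
\frac\mu{192}\|\bPi\mb x\|_2^2&\le\mb x^T\mb L_0\mb x+\sum_{s\le m}(x_{i_s}-c)^2\\
&\le(1+C_1)\,\mb x^T\mb L_t\mb x .
\end{align*}
A sufficiently large $C_0$ completes the proof.\eop

\section{Proof of Theorem~\ref{th:up}}\label{app:up}
As in \cite{daw}, we compare the agents with an averaged sequence. Bars denote averages over agents, and $\M_i(v_i)$ stands for $\M(\mb v)$. We first show that
\begin{equation}\label{eq:dev}
D_t:=\M_i(\|\mb z_i(t)-\bar{\mb z}(t)\|_*)\le\ell L .
\end{equation}
In setting (E), $D_{t+1}\le(1-\gamma_t)D_t+\gamma_tL$, which proves \eqref{eq:dev}.

In setting (G), put $\theta_s=\sum_{s<r<t}\gamma_r$. Each row of $\mb P_{t-1}\cdots\mb P_{s+1}-\mb 1\mb 1^T/n$ has $\ell_1$ norm at most $\min\{2,\sqrt ne^{-\theta_s}\}$. The intervals $[\theta_s,\theta_s+\gamma_s)$ are disjoint and have length at most $1/2$. Hence
\begin{align*}
D_t/L&\le\textstyle\sum_{s<t}\gamma_s\min\{2,\sqrt ne^{-\theta_s}\}\\
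&\le\int_0^\infty\min\{2,\sqrt{en}\,e^{-\theta}\}\,d\theta\le2+\log n .
\end{align*}

The map $\mathcal P(\mb z)=\argmin_{\mb x\in\mathcal X}\{\mb z^T\mb x+\psi(\mb x)\}$ is $1$-Lipschitz from the dual to the primal norm. Let $\mb y_t=\mathcal P(\alpha_t\bar{\mb z}(t+1))$. This point minimizes $\sum_{s\le t}h_s$, where
\[
h_s(\mb x)=\gamma_s\bar{\mb g}(s)^T\mb x+(\alpha_s^{-1}-\alpha_{s-1}^{-1})\psi(\mb x),\quad\alpha_{-1}^{-1}=0 .
\]
Induction on $T$, the be-the-leader argument of \cite{kv}, gives $\sum_{t<T}h_t(\mb y_t)\le\sum_{t<T}h_t(\mb x)$ for all $\mb x\in\mathcal X$. Since $\psi\ge0$,
\begin{equation}\label{eq:btl}
\textstyle\sum_{t<T}\gamma_t\bar{\mb g}(t)^T(\mb y_t-\mb x^*)\le R^2/\alpha_{T-1}.
\end{equation}

For $t\ge1$ we have $\mb x_j(t)=\mathcal P(\alpha_{t-1}\mb z_j(t))$, so
\begin{align*}
\|\mb y_t-\mb x_j(t)\|\le{}&\alpha_t\gamma_tL+\alpha_t\|\bar{\mb z}(t)-\mb z_j(t)\|_*\\
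&+(\alpha_{t-1}-\alpha_t)\|\mb z_j(t)\|_* .
\end{align*}
Doubly stochastic matrices do not increase $\M$, so $\M_j(\|\mb z_j(t)\|_*)\le\Gamma_tL$. Also $(\alpha_{t-1}-\alpha_t)\Gamma_t\le\alpha_t\gamma_t/2$ by \eqref{eq:tune}. Therefore $\M_j(\|\mb y_t-\mb x_j(t)\|)\le\alpha_tL(\ell+\frac34)$. The same bound holds for $t=0$, since $\mb x_j(0)=\mathcal P(\mb 0)$.

Convexity and the Lipschitz property give
\[
f_j(\mb y_t)-f_j(\mb x^*)\le\mb g_j(t)^T(\mb y_t-\mb x^*)+2L_j\|\mb y_t-\mb x_j(t)\| .
\]
Average over $j$, using $\frac1n\sum_jL_j|v_j|\le L\,\M(\mb v)$. Since $f$ is $L$-Lipschitz,
\begin{align*}
f(\mb x_i(t+1))-f(\mb x^*)\le{}&\bar{\mb g}(t)^T(\mb y_t-\mb x^*)+\alpha_tL^2(2\ell+\tfrac32)\\
&+\alpha_tL\|\mb z_i(t+1)-\bar{\mb z}(t+1)\|_* .
\end{align*}
Average over $t$ with weights $\gamma_t$, use convexity of $f$, and apply $\M_i$. By \eqref{eq:dev}, \eqref{eq:btl} and $3\ell+\frac32\le\frac92\ell$,
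\[
\Err(T)\le\frac1{\Gamma_T}\Big(\frac{R^2}{\alpha_{T-1}}+\frac92\ell L^2\sum_{t<T}\gamma_t\alpha_t\Big).
\]
Because $\sum_{t<T}\gamma_t/\sqrt{\Gamma_{t+1}}\le2\sqrt{\Gamma_T}$, each of the two terms in the bracket is at most $3RL\sqrt{\ell\Gamma_T}$.\eop

\section{Proof of Theorem~\ref{th:low}}\label{app:low}
Take $\mathcal X=\mathbb R$ and $\psi(x)=x^2/2$. With $\mb u(t)=-(z_i(t))_{i\in[n]}$, the iterates are $x_i(t+1)=\alpha_tu_i(t+1)$. For a sequence $(s_t)$ write
\[
\langle s_t\rangle=\frac1{W_T}\sum_{t<T}\alpha_tw_ts_t .
\]
Then $\hat x_i=\langle u_i(t+1)\rangle$. Put $U=\langle W_{t+1}\rangle$, $V=\langle w_t\rangle$ and $E=\Err(T)$. As the step sizes do not increase, summation by parts gives
\begin{equation}\label{eq:abel}
\textstyle\sum_{t<m}w_ts_t\ge0\ \text{ for all }m\le T\ \Longrightarrow\ \langle s_t\rangle\ge0 .
\end{equation}
We use three problems. In the last two the losses are positively homogeneous, so multiplying them by $c>0$ multiplies the iterates by $c$ and the error by $c^2$.

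\emph{Problem 1.} Let $f_i(x)=\eta|x-R|$ for all $i$, with $\eta=\min\{L,R/(2U)\}$. Then $|u_i(t+1)|\le\eta W_{t+1}$, so $\hat x_i\le R/2$ and
\begin{equation}\label{eq:A}
E\ge\min\{RL/2,\ R^2/(4U)\}.
\end{equation}

\emph{Problem 2.} Choose $\mb s\in\{0,\pm1\}^n$ with $\mb 1^T\mb s=0$ and $\|\mb s\|_2^2\ge2n/3$. Let $f_i(x)=|x|/2-s_ix$, so that $f(x)=|x|/2$. Then
\[
\mb u(t+1)-w_t\mb s=\mb P_t\mb u(t)-w_t\boldsymbol\sigma/2,
\]
where $\|\boldsymbol\sigma\|_\infty\le1$ and $\boldsymbol\sigma^T\mb u(t)=\|\mb u(t)\|_1$. The matrix $2\mb P_t-\mb I$ is doubly stochastic, so $\boldsymbol\sigma^T\mb P_t\mb u(t)\ge0$. Taking squared norms,
\[
2w_t\mb s^T\mb u(t+1)\ge\|\mb u(t+1)\|_2^2-\|\mb u(t)\|_2^2+\tfrac5{12}nw_t^2 .
\]
By \eqref{eq:abel}, $\frac1n\sum_i|\hat x_i|\ge5V/24$. Scaling the losses by $2L/3$ gives
\begin{equation}\label{eq:B}
E\ge L^2V/22 .
\end{equation}

\emph{A poorly connected set.} Let $\mb K_t=\mb I-\mb P_t$, $\mb K=\sum_{t<T}\mb K_t$ and $\mathcal Q(\mb x)=\mb x^T(\mb I+\mb K)\mb x$. Take an eigenvector $\mb v\perp\mb 1$ of $\mb K$ for $\Lambda_T$, with its sign chosen so that $A=\{i:v_i>0\}$ has at most $n/2$ elements. As $\mb K$ is a weighted Laplacian, $\mb v_+^T\mb K\mb v_+\le\mb v_+^T\mb K\mb v$. Hence $\mathcal Q(\mb v_+)\le(1+\Lambda_T)\|\mb v_+\|_2^2$.

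We apply Maz'ya's dyadic truncation \cite{maz}. For $k\in\mathbb Z$, let $\mb v^k=\min\{(\mb v-2^k)_+,2^k\}$ entrywise and $S_k=\{i:v_i\ge2^{k+1}\}$. The vectors $\mb v^k$ are nonnegative, are ordered in the same way, and sum to $\mb v_+$. This gives the first inequality below, and a geometric series gives the second:
\[
\sum_k\mathcal Q(\mb v^k)\le\mathcal Q(\mb v_+),\qquad\sum_k4^k|S_k|\ge\tfrac1{12}\|\mb v_+\|_2^2 .
\]
Thus for some $k$ the set $S=S_k$ is nonempty and $\boldsymbol\phi=2^{-k}\mb v^k$ satisfies
\begin{equation}\label{eq:phi}
\mathcal Q(\boldsymbol\phi)\le12(1+\Lambda_T)|S| .
\end{equation}
The vector $\boldsymbol\phi$ equals $1$ on $S$ and vanishes outside $A$.

\emph{Problem 3.} Let $\mb b=\mb 1_S/\M(\mb 1_S)$ and
\[
f_i(x)=\begin{cases}-(1+b_i)x,&i\in A,\\ \max\{-x,5x\},&i\notin A.\end{cases}
\]
The mean of $\mb b$ is at most $1$ and $|A|\le n/2$, so $f(x)\ge|x|$ and $f(0)=0$. Also $\M(L_1,\ldots,L_n)\le6$.

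Define $N_0=0$ and $N_{t+1}=\max\{N_t-w_t,11w_t\}$. We claim that $u_i(t)\ge-N_t$ for all $i$, and argue by induction. If $i\in A$ or $u_i(t)<0$, the subgradient is at most $-1$, so $u_i(t+1)\ge-N_t+w_t\ge-N_{t+1}$. Otherwise $[\mb P_t]_{ii}\ge1/2$ gives $u_i(t+1)\ge-N_t/2-5w_t$. This is at least $-N_{t+1}$, since a maximum of two numbers is at least their mean.

Both branches of the maximum satisfy $N_{t+1}^2+2w_tN_{t+1}\le N_t^2+143w_t^2$. By \eqref{eq:abel},
\begin{equation}\label{eq:N}
\langle N_{t+1}\rangle\le72V .
\end{equation}

The vector $\tilde{\mb u}(t)=\mb u(t)+N_t\mb 1$ is nonnegative, and on $A$ it satisfies $\tilde{\mb u}(t+1)\ge\mb P_t\tilde{\mb u}(t)+w_t\mb b$. Let $\mb y(t)$ vanish outside $A$, with $\mb y(0)=\mb 0$ and
\[
\mb y(t+1)=\mb P_t\mb y(t)+w_t\mb 1_S\quad\text{on }A .
\]
By induction, $\tilde{\mb u}(t)\ge\mb y(t)/\M(\mb 1_S)\ge\mb 0$.

Since $0\preceq\mb P_t\preceq\mb I$,
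\[
\|\mb y(t+1)-w_t\mb 1_S\|_2^2\le\|\mb y(t)\|_2^2-\mb y(t)^T\mb K_t\mb y(t).
\]
Summing over $t<m$ shows that $2\sum_{t<m}w_t\mb 1_S^T\mb y(t+1)$ is at least
\[
Z_m:=\|\mb y(m)\|_2^2+\textstyle\sum_{t<m}\mb y(t)^T\mb K_t\mb y(t).
\]
Pairing the recursion with $\boldsymbol\phi$ and using Cauchy--Schwarz,
\[
|S|W_m=\boldsymbol\phi^T\mb y(m)+\sum_{t<m}\boldsymbol\phi^T\mb K_t\mb y(t)\le\sqrt{\mathcal Q(\boldsymbol\phi)Z_m}.
\]
We also have $W_m^2\ge\sum_{t<m}w_tW_{t+1}$. With \eqref{eq:phi} and \eqref{eq:abel}, these estimates give
\[
\frac1{|S|}\sum_{i\in S}\langle y_i(t+1)\rangle\ge\frac U{24(1+\Lambda_T)} .
\]
For both choices of $\M$ and any $\mb a\ge\mb 0$, the ratio $\M(\mb a)/\M(\mb 1_S)$ is at least the mean of $\mb a$ on $S$. Hence the right side above is a lower bound on $\M(\hat{\mb x}+\langle N_{t+1}\rangle\mb 1)$. Using \eqref{eq:N} and scaling the losses by $L/6$,
\begin{equation}\label{eq:C}
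36E\ge\frac{L^2U}{24(1+\Lambda_T)}-72L^2V .
\end{equation}

By \eqref{eq:B} and \eqref{eq:C}, $L^2U\le38880(1+\Lambda_T)E$. By \eqref{eq:A}, either $E\ge RL/2$ or $R^2L^2\le155520(1+\Lambda_T)E^2$. Both imply the theorem.\eop

\section{Proof of Corollary~\ref{cor:exp}}\label{app:exp}
We have $r_i(\mu)=\max_{\mb x\ne\mb 0}x_i^2/\mb x^T(\mb L_0+\mu\mb I)\mb x$. Take a connected subgraph containing $i$ with $m=\min\{n,\lceil\mu^{-1/2}\rceil\}$ nodes. Given $\mb x$, it contains a node $a$ with $x_a^2\le\|\mb x\|_2^2/m$, and $(x_i-x_a)^2\le(m-1)\mb x^T\mb L_0\mb x$. By Cauchy--Schwarz,
\[
r_i(\mu)\le m-1+\frac1{m\mu}\le\frac2{\sqrt\mu}+\frac1{n\mu}.
\]
The feasible point $\mb y=\mu\mb 1$ now gives the bound on $\nu$.

For $T\ge10C_0$, put $\theta=T/(10C_0n)$ and $\mu=\min\{\Delta,\theta,\theta^2\}$. Then $1+\nu(\mu)\le2+3n\theta\le T/(2C_0)$, and \eqref{eq:main} gives the result. For $T<10C_0$, apply Theorem~\ref{th:up} with $\gamma_t=\Omega(1/(n^2\Delta))$.\eop

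\end{document}
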